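\documentclass[oneside,english,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\numberwithin{equation}{section}

\begin{document}

\title{Nonlinear Wigner Chaos Can Be Exactly Semicircular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonlinear polynomial in Gaussian variables is never Gaussian, and a nonzero selfadjoint Wigner integral of order at least two is never semicircular. We show that this rigidity fails for finite Wigner chaos expansions, and we find the exact degree at which it fails. A selfadjoint polynomial of degree two or three in finitely many free semicircular variables is never semicircular, but there is an exactly semicircular polynomial of degree four. If general $L^2$ kernels are allowed, there is an exactly semicircular sum of Wigner integrals of orders one, two and three whose third kernel is nonzero. Thus, on the first three chaoses, even the whole distribution does not force the contractions of the kernels to vanish. We also show that no finite number of moments characterizes the semicircle law there. All the examples come from a construction of polynomials with certain prescribed rational $R$-transforms.
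\end{abstract}

\maketitle

\section{Introduction}

On Wiener space, the distribution of a random variable with a finite chaos expansion determines its degree. If the highest nonzero component has order $n$, then the logarithm of the tail probability at $t$ is of order $-t^{2/n}$; see \cite[Chapter VI]{Janson}. In particular, such a variable is Gaussian only if it is linear. The Fourth Moment Theorem of Nualart and Peccati \cite{NP} is a strong form of this rigidity within one chaos: a normalized sequence is asymptotically Gaussian exactly when its fourth cumulant tends to zero, and exactly when the contractions of its kernels tend to zero.

In free probability, Wiener integrals are replaced by the Wigner integrals $I(f)$ of \cite{BS}. These are bounded operators, so there are no tails to compare. The Fourth Moment Theorem nevertheless survives. (The notation is recalled in Section \ref{sec.prelim}.)

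\begin{thm}[Kemp, Nourdin, Peccati, Speicher, \cite{KNPS}]\label{thm.KNPS}
Fix $n\ge2$, and let $f_k\in L^2(\R_+^n)$ be mirror symmetric unit vectors. As $k\to\infty$, the following are equivalent.
\begin{enumerate}
\item $\kappa_4(I(f_k))\to0$.
\item $\|f_k\overset{p}{\frown}f_k\|_2\to0$ for $0<p<n$.
\item The law of $I(f_k)$ tends to the standard semicircle law.
\end{enumerate}
\end{thm}

For a finite sum of integrals of different orders, condition (2) for each kernel still implies a semicircular limit \cite{NPS}. The other implications are more delicate. Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS} treated two Wiener chaoses of opposite parity, and Kemp and Miyagawa proved the free counterpart.

\begin{thm}[Kemp, Miyagawa, \cite{KM}]\label{thm.KM}
Let $m+n$ be odd, and let $f_k\in L^2(\R_+^m)$ and $g_k\in L^2(\R_+^n)$ be mirror symmetric with $\|f_k\|_2^2+\|g_k\|_2^2\to1$. The following are equivalent.
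\begin{enumerate}
\item $\kappa_4(I(f_k)+I(g_k))\to0$.
\item $\|f_k\overset{p}{\frown}f_k\|_2\to0$ for $0<p<m$, and $\|g_k\overset{p}{\frown}g_k\|_2\to0$ for $0<p<n$.
\item The law of $I(f_k)+I(g_k)$ tends to the standard semicircle law.
\end{enumerate}
\end{thm}

Chen and Li \cite{CL} have since given quantitative bounds in this setting. Applied to constant sequences, both theorems say that a semicircular element of the given form is linear, and both prove it through the positivity of $\kappa_4$.

The paper \cite{KM} raises the question of general finite chaos expansions. One cannot expect four moments to suffice in that generality, since they do not suffice classically. The more basic question is whether (3) still implies (2). In its simplest form it reads: \emph{must a semicircular element with a finite Wigner chaos expansion be linear?} Finiteness matters here, because $usu^*$ is semicircular for every semicircular $s$ and every unitary $u$.

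\subsection{Main Results}

The answer is no. We determine the smallest degree of a counterexample, first for polynomials and then for general Wigner integrals.

\begin{thm}\label{thm.poly}
Consider selfadjoint polynomials in finitely many freely independent standard semicircular variables.
\begin{enumerate}
\item No such polynomial of degree $2$ or $3$ has a semicircle distribution.
\item There is such a polynomial of degree $4$ whose distribution is the standard semicircle law.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm.chaos}
There are mirror symmetric $f_n\in L^2(\R_+^n)$, $n=1,2,3$, with $f_3\neq0$, such that
\[ I(f_1)+I(f_2)+I(f_3) \]
has the standard semicircle distribution.
\end{thm}

The order $3$ is optimal, by Theorem \ref{thm.KM} with $(m,n)=(1,2)$. By Theorem \ref{thm.poly}(1), any example in Theorem \ref{thm.chaos} involves infinitely many semicircular variables. Since $f_3\overset{1}{\frown}f_3\neq0$, the implication (3)$\Rightarrow$(2) fails on the first three chaoses, even for a constant sequence.

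Both existence statements come from the following realization theorem. Here the degree of a rational function is the degree of its numerator minus that of its denominator.

\begin{thm}\label{thm.real}
Let $\Theta$ be a real rational function with no real zeros or poles, with $\Theta(0)=1$, and of degree $2\nu-2$ for an integer $\nu\ge0$. For every sufficiently large integer $n$, there are $\sigma>0$ and a selfadjoint polynomial $X$ in finitely many free standard semicircular variables such that
\[ R_X(\theta)=\sigma^2\theta+n\,\frac{d}{d\theta}\log\Theta(\theta). \]
The polynomial has degree $3$ if $\nu=0$, and degree $4$ if $\nu\ge1$.
\end{thm}

\begin{cor}\label{cor}
Among selfadjoint polynomials in free semicircular variables:
\begin{enumerate}
\item for every $N$, there is one of degree $3$ which is not semicircular but has the same first $N$ moments as the standard semicircle law;
\item there are two freely independent ones, of degrees $3$ and $4$, which are not semicircular but have a semicircular sum.
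\end{enumerate}
\end{cor}

Part (1) rules out any finite moment theorem on the first three Wigner chaoses. The failure of Cram\'er's theorem in free probability is due to Bercovici and Voiculescu \cite{BV}, and examples with rational $R$-transforms appear in \cite{HMSU}. The new point in part (2) is that the summands are polynomials.

\begin{rem}
\begin{enumerate}
\item The law of a given polynomial in semicircular variables is governed by finitely many algebraic equations; see \cite{HT,BMS,SS}. Our Lemma \ref{lm.key} is a form of these equations adapted to low degree. The main work of the paper is the inverse problem: we prescribe a solution and construct a polynomial which has it.
\item The examples use many variables, and we have not estimated how many. We do not know whether one can take $f_2=0$ in Theorem \ref{thm.chaos}. Our method uses freeness throughout and says nothing about $q$-Wigner chaos for $q\neq0$.
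\end{enumerate}
\end{rem}

Theorem \ref{thm.poly}(1) is proved in Section \ref{sec.rigid} and Theorem \ref{thm.real} in Section \ref{sec.real}. The other statements are deduced in Section \ref{sec.end}.

\section{Preliminaries}\label{sec.prelim}

\subsection{Free cumulants and the $R$-transform}
We work in a tracial $W^*$-probability space with trace $\tau$, and refer to \cite{NS} for background. If a bounded selfadjoint $X$ has free cumulants $\kappa_j(X)$, then $R_X(\theta)=\sum_{j\ge1}\kappa_j(X)\theta^{j-1}$ is analytic near $0$, and
\[ R_X(\theta)=\lambda-\frac1\theta\qquad\text{when}\quad\theta=\tau[(\lambda-X)^{-1}]\ \text{ and $|\lambda|$ is large.}\]
The $R$-transform is additive over free summands. The variable $X$ is centered semicircular with variance $\sigma^2$ if and only if $R_X(\theta)=\sigma^2\theta$.

Let $u$ be a member of a free standard semicircular family, and let $\partial_u$ be the free difference quotient. Voiculescu's integration by parts formula \cite{Voi} states that
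\begin{equation}\label{eq.voi}
\tau(uW)=(\tau\otimes\tau)(\partial_uW)
\end{equation}
for every polynomial $W$ in the family.

\subsection{Wigner chaos}
The Wigner integral $I$ is an isometry from $\bigoplus_nL^2(\R_+^n)$ into $L^2(\tau)$. The operator $I(f)$ is selfadjoint exactly when $f$ is mirror symmetric, that is, $f(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$. The contraction $f\overset{p}{\frown}g$ integrates the last $p$ variables of $f$ against the first $p$ variables of $g$, taken in reverse order.

Real orthonormal functions $h_i$ give a free standard semicircular family $I(h_i)$. A polynomial of degree $n$ in this family is a sum of Wigner integrals of orders at most $n$, whose kernel of order $n$ is nonzero. We also need the Haagerup type inequality \cite[Theorem 5.3.4]{BS}:
\begin{equation}\label{eq.haag}
\|I(f)\|\le(n+1)\|f\|_2,\qquad f\in L^2(\R_+^n).
\end{equation}

\subsection{Equations for the $R$-transform}
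Let $y_1,\dots,y_d$, together with finitely many $s_r$ ($r\geq 1$) and $z_k$, be free standard semicircular variables, and put $y_0=1$. We consider polynomials
\begin{equation}\label{eq.X}
X=p(y)+\sum_{i,j=0}^dy_iZ_{ij}y_j,\qquad Z=A_0+\sum_{r\ge1}A_rs_r+\sum_kP_kz_k^2.
\end{equation}
Here $A_r$ and $P_k$ are Hermitian scalar matrices indexed by $0,\dots,d$, and
\[ p(y)=\sum_{i=1}^dh_iy_i+\sum_{i,j,k=1}^dp_{ijk}\,y_iy_jy_k,\qquad h_i\in\R,\quad p_{kji}=\overline{p_{ijk}}. \]
For a matrix $B$ indexed by $0,\dots,d$, we write $\underline B$ for its block with nonzero indices. Define Hermitian $d\times d$ matrices $p^k$ and $T^k$, and linear maps $T$ and $\eta$, by
\[ p^k_{ij}=p_{ikj},\qquad T^k_{ij}=p_{kij}+p_{ijk},\qquad T(b)=\sum_kb_kT^k,\qquad \eta(C)=\sum_kp^kCp^k. \]

For real $\lambda$ with $|\lambda|$ large, put $g=(\lambda-X)^{-1}$ and $\theta=\tau(g)$. The state $\varphi(W)=\tau(gW)/\theta$ depends analytically on $\theta$ near $0$. (In one variable, these states form the kernel family studied in \cite{Bryc}.) Set
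\[ b_i=\varphi(y_i),\qquad \mathring y_i=y_i-b_i,\qquad C_{ij}=\varphi(\mathring y_j\mathring y_i)\qquad(1\le i,j\le d). \]
With $\hat b=(1,b)$, the matrix $\Gamma=[\varphi(y_jy_i)]_{i,j=0}^d$ equals $\hat b\hat b^T+(0\oplus C)$. Finally, let
\begin{equation}\label{eq.Psi}
\Psi=A_0+\theta\sum_{r\ge1}A_r\Gamma A_r+\sum_k(1-\theta P_k\Gamma)^{-1}P_k.
\end{equation}

\begin{lm}\label{lm.key}
The pair $(b,C)$ is the unique power series solution of
\begin{align}
b_i&=\theta\Big[\frac{\partial p}{\partial b_i}(b)+\Tr(T^iC)+2\re(\Psi\hat b)_i\Big],\label{eq.b}\\
C&=1+\theta C\big[\underline\Psi+T(b)+\theta\eta(C)\big],\label{eq.C}
\end{align}
where $p(b)$ is the value of $p$ at the scalar point $b$. Moreover,
\begin{equation}\label{eq.R}
R_X(\theta)=p(b)+\Tr(T(b)C)+\theta\Tr(C\eta(C))+\Tr(\Psi\Gamma).
\end{equation}
\end{lm}

\begin{proof}
Write $\partial_uW=\sum W^{(1)}\otimes W^{(2)}$. By the Neumann series, \eqref{eq.voi} applies to $WgV$, and $\partial_ug=\sum gX^{(1)}\otimes X^{(2)}g$. Hence, for polynomials $V$ and $W$,
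\begin{equation}\label{eq.ibp}
\begin{split}
\varphi(VuW)={}&\sum\tau(W^{(1)})\varphi(VW^{(2)})+\sum\varphi(V^{(1)}W)\tau(V^{(2)})\\
&+\theta\sum\varphi(X^{(1)}W)\varphi(VX^{(2)}).
\end{split}
\end{equation}
Let $W$ be a polynomial in the $y_i$ alone. Taking $u=s_r$ and $u=z_k$ gives
\begin{align*}
\varphi(y_is_rW)&=\theta\sum_{j=0}^d\varphi(y_jW)(A_r\Gamma)_{ji},\\
\varphi(y_iz_k^2W)&=\varphi(y_iW)+\theta\sum_{j=0}^d\varphi(y_jz_k^2W)(P_k\Gamma)_{ji}.
\end{align*}
In the second line we used that $\varphi$ is invariant under $z_k\mapsto-z_k$. Solving that linear system and summing, we obtain
\begin{equation}\label{eq.replace}
\sum_{i=0}^d\varphi(y_iZ_{ij}W)=\sum_{i=0}^d\varphi(y_iW)\Psi_{ij}.
\end{equation}

Now take $u=y_i$, for which
\[ \partial_uX=\partial_up+\sum_j(1\otimes Z_{ij}y_j+y_jZ_{ji}\otimes1). \]
The choice $V=W=1$ in \eqref{eq.ibp} gives \eqref{eq.b}. If $V$ and $W$ are centered variables $\mathring y$, only the terms in which both $X^{(1)}$ and $X^{(2)}$ are nonconstant survive, so
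\begin{equation}\label{eq.middle}
\varphi(\mathring y_jy_k\mathring y_l)=\theta(Cp^kC)_{lj}.
\end{equation}
The choice $V=1$, $W=\mathring y_l$ gives
\[ C_{li}=\delta_{li}+\theta(C\underline\Psi)_{li}+\theta\sum_{j,k}\big[p_{jik}C_{lj}b_k+p_{jki}\varphi(y_jy_k\mathring y_l)\big]. \]
By \eqref{eq.middle}, $\varphi(y_jy_k\mathring y_l)=b_jC_{lk}+\theta(Cp^kC)_{lj}$, and \eqref{eq.C} follows.

Since $\varphi(\lambda-X)=1/\theta$, we have $R_X(\theta)=\varphi(X)$. Formula \eqref{eq.R} now follows from \eqref{eq.replace} and
\[ \varphi(y_jy_ky_l)=b_jb_kb_l+b_jC_{lk}+C_{kj}b_l+\theta(Cp^kC)_{lj}. \]
Uniqueness holds because \eqref{eq.b} and \eqref{eq.C} determine the Taylor coefficients of $b$ and $C$ recursively.
\end{proof}

For example, if $X=y^3$, the equations read $b=\theta(3b^2+2C)$ and $C=1+\theta C(2b+\theta C)$. They give $R_X=b^3+2bC+\theta C^2=5\theta+82\theta^3+\cdots$, in agreement with $\tau(y^6)=5$ and $\tau(y^{12})=132$.

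\section{Proof of rigidity for cubic polynomials}\label{sec.rigid}

A selfadjoint polynomial of degree at most $3$ has the form \eqref{eq.X} with $Z=A_0$ and $p$ a homogeneous cubic, so that $\Psi=A_0$. Suppose that such an $X$ is semicircular. After subtracting its mean, $R_X(\theta)=\sigma^2\theta$. We first continue the solution of Lemma \ref{lm.key} to large values of $\theta$.

\begin{lm}\label{lm.branch}
For small $\theta$ we have
\begin{equation}\label{eq.sumrule}
\det C=1,\qquad |b|^2+2\Tr(C-1)+\theta^2\Tr(C\eta(C))=\sigma^2\theta^2.
\end{equation}
Moreover, there is a sequence of triples $(\theta,b,C)$, with $\theta\to+\infty$, $b$ real and $C$ positive definite, which satisfy \eqref{eq.b}, \eqref{eq.C} and \eqref{eq.sumrule}, and for which the right side of \eqref{eq.R} equals $\sigma^2\theta$.
\end{lm}

\begin{proof}
Consider the function
\begin{align*}
\mathcal A(\theta,b,C)={}&\theta\big[p(b)+\Tr(T(b)C)+\Tr(A_0\Gamma)\big]+\tfrac12\theta^2\Tr(C\eta(C))\\
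&-\tfrac12|b|^2-\Tr(C-1)+\log\det C.
\end{align*}
(Its second line has the shape familiar from the sum rule of Killip and Simon \cite{KS}.) Equations \eqref{eq.b} and \eqref{eq.C} say that $\mathcal A$ is stationary in $b$ and $C$, and \eqref{eq.R} says that $\partial_\theta\mathcal A=R_X$. Hence $\mathcal A=\sigma^2\theta^2/2$ along the solution.

By the implicit function theorem, the complex solutions of the polynomial system \eqref{eq.b}--\eqref{eq.C} near $(0,0,1)$ form a single smooth curve with coordinate $\theta$. Its Zariski closure is an irreducible curve defined over $\R$. Let $\mathcal C$ be the smooth projective model of this curve, and let $o$ be its unique point over $(0,0,1)$. Then $\theta$, $b$ and $C$ are meromorphic on $\mathcal C$. Since $\mathcal A=\sigma^2\theta^2/2$, the form $d\log\det C$ is the differential of a meromorphic function. It therefore has no residues, and $\det C$ is constant. This proves the first identity in \eqref{eq.sumrule}. The second is $2(\theta R_X-\mathcal A)=\sigma^2\theta^2$. All the polynomial identities in the statement hold throughout $\mathcal C$.

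The real points of $\mathcal C$ form disjoint circles. Follow the circle through $o$ in the direction $\theta>0$. As long as $\theta$ stays bounded, $C$ stays positive definite and $b$ and $C$ stay bounded. Indeed, $\det C=1$, and for positive definite $C$ of determinant one the three terms in the second identity of \eqref{eq.sumrule} are nonnegative. If $\theta$ returned to $0$, the same identity would force $b=0$ and $C=1$. We would then be back at $o$, having gone around the whole circle with $\theta>0$. This is impossible, because $\theta$ changes sign at $o$. So $\theta$ tends to $+\infty$ along an arc on which $C$ is positive definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.poly}(1)]
Suppose first that $p\ne0$, and let $O\neq\{0\}$ be the sum of the ranges of the matrices $p^k$. We take limits along the sequence of Lemma \ref{lm.branch}, passing to subsequences as needed. By \eqref{eq.sumrule}, $b/\theta$ converges to some $v\in\R^d$, and $\Tr C$ grows at most like $\theta^2$. Equation \eqref{eq.C} reads
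\begin{equation}\label{eq.Cinv}
C^{-1}=1-\theta\underline{A_0}-\theta T(b)-\theta^2\eta(C).
\end{equation}
The left side is positive definite. So $\eta(C)$ is bounded, and it converges to a matrix $E$ with $0\le E\le-T(v)$.

Take the trace of \eqref{eq.C} and substitute in \eqref{eq.R}. This gives
\[ \sigma^2\theta=p(b)+\hat b^TA_0\hat b+\theta^{-1}\Tr(C-1). \]
Dividing by $\theta^3$, we get $p(v)=0$. Since $v^TT(v)v=2p(v)$, it follows that $v^TEv=0$. That is,
\begin{equation}\label{eq.small}
\langle Cp^kv,p^kv\rangle\to0\qquad\text{for every }k.
\end{equation}

Let $C_O$ be the compression of $C$ to $O$. It is bounded, because $\Tr\eta(C)=\Tr(C\sum_k(p^k)^2)$ is bounded. We claim that $\det C_O\to0$. If some $p^kv$ is nonzero, this follows from \eqref{eq.small}. If all $p^kv$ vanish, then $T(v)_{ij}=(v^Tp^i)_j+(p^jv)_i=0$. In that case $E=0$, and so $C_O\to0$.

The compressions of $T(b)$ and $\eta(C)$ to $O^\perp=\bigcap_k\ker p^k$ vanish. By \eqref{eq.Cinv}, the compression $(C^{-1})_{O^\perp}$ thus equals $1-\theta B$ for a fixed Hermitian $B$. It is positive definite for arbitrarily large $\theta$, so $B\le0$, and its determinant is at least $1$. By the Schur complement formula,
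\[ 1=\det C=\frac{\det C_O}{\det (C^{-1})_{O^\perp}}\longrightarrow0, \]
a contradiction.

Hence $p=0$. Then $\det(1-\theta\underline{A_0})=1$ for all small $\theta$, so the Hermitian matrix $\underline{A_0}$ vanishes, and $X$ has degree at most $1$.
\end{proof}

\section{Proof of the realization theorem}\label{sec.real}

We read Lemma \ref{lm.key} backwards. We prescribe $b$ and a diagonal $C$ as rational functions of a parameter $\xi$, and look for coefficients in \eqref{eq.X} for which they solve the equations. The main obstruction is that $\sum_r\Tr(A_r\Gamma(\xi)A_r\Gamma(\xi'))$ is necessarily symmetric in $\xi$ and $\xi'$. We arrange this symmetry to first order at $\xi=\xi'$ by the choice of the $P_k$, and then exactly by the choice of $b$. The positivity needed to find the $A_r$ is supplied at the end by a large linear term in $X$.

Throughout, a prime means that a function of $\xi$ is evaluated at a second point $\xi'$, and $\Delta f=f'-f$. Primes never denote derivatives. We identify $f\otimes g$ with the function $fg'$ of two variables, and we write $\ell=\frac{d}{d\theta}\log\Theta$.

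\subsection{The variances}
Put
\[ \zeta=\frac1\theta=\frac{\xi^3}{1+\xi^2}. \]
Then $\theta$ is a local coordinate at $\xi=\infty$, where it vanishes. We regard functions of $\theta$ as functions of $\xi$. Let
\[ e=\frac1{1+2\theta^2},\qquad c^\circ=\frac1{1+\theta^2},\qquad\psi=1-c^\circ,\qquad c_x=\frac{c^\circ}{e}=2-c^\circ. \]
Note that
\begin{equation}\label{eq.cx}
\zeta^2(1-1/c_x)=e.
\end{equation}

For a real polynomial $q$ and $k\ge0$, let
\[ V_k(q)=\{P/q:\ P\in\R[\xi],\ \deg P<\deg q+k\}. \]
Thus $V_1=V_0\oplus\R$ and $V_2=V_1\oplus\R\xi$. Dividing an antisymmetric element of $V_{k+1}\otimes V_{k+1}$ by $\xi-\xi'$ gives a symmetric element of $V_k\otimes V_k$. We view symmetric elements of $V_0\otimes V_0$ as quadratic forms on the dual of $V_0$. The positive definite ones are the sums $\sum_jf_j\otimes f_j$ over bases $(f_j)$ of $V_0$.

Let $\Pi$ remove the polynomial part of a rational function; on tensors, it acts in both variables. The operator $Sf=\Pi(\xi f)$ preserves $V_0(q)$, and its eigenvalues there are the roots of $q$. Put $\cL=S\otimes1+1\otimes S$.

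We begin with the polynomial $q_0=(1+\xi^2)^2\big((1+\xi^2)^2+\xi^6\big)$ of degree $10$. The function
\[ E^0=\frac{(\zeta-\zeta')^2(\psi'-\psi)}{\xi-\xi'}\in V_2(q_0)\otimes V_2(q_0) \]
is symmetric and vanishes on the diagonal, and $E^0=\xi\psi'+O(1)$ as $\xi\to\infty$. Also, there is a positive definite $B^0\in V_0(q_0)\otimes V_0(q_0)$ with $B^0(\xi,\xi)=\psi$. Indeed, $\psi q_0^2$ is a strictly positive polynomial of degree $18$, so it is still a sum of squares after we subtract a small multiple of $\sum_{k=0}^9\xi^{2k}$.

Fix $\gamma$ so large that the following three conditions hold, where
\[ \Omega=\R\cup\{|\re\xi|\ge\gamma\}\cup\{\infty\}. \]
\begin{enumerate}
\item[(a)] The nonreal zeros and poles of $1+\xi^2$, $e$, $c^\circ$ and $\Theta$ lie outside $\Omega$.
\item[(b)] Both $2\gamma B^0\pm(\cL B^0+\frac12\Pi E^0)$ are positive definite in $V_0(q_0)\otimes V_0(q_0)$.
\item[(c)] The functions $d_\pm=\zeta^2+\xi^2\mp2\gamma\xi+2\gamma^2-2e$ have no zeros in $\Omega$.
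\end{enumerate}
To see that (c) holds for large $\gamma$, note first that $d_\pm\ge\gamma^2-2$ on $\R$. For $|\re\xi|\ge\gamma$, we have $d_\pm=2(\xi^2\mp\gamma\xi+\gamma^2)+O(1)$ uniformly in large $\gamma$. The first term has modulus at least $\gamma^2/2$, because its roots have real part $\pm\gamma/2$.

Let $\cR$ be the ring of real rational functions with no poles in $\Omega$, and let $\cR^\times$ be its group of units. As $\Omega$ is compact in the Riemann sphere, adding a sufficiently small multiple of an element of $\cR$ to a unit gives a unit.

Define $c^\pm=2\zeta^2/d_\pm$. Then $c^+$, $c^-$ and $c^\circ$ lie in $e\cR^\times$. For small $\delta>0$, so does the function $c^\bullet$ defined by $e=\delta(c^++c^-+c^\circ)+(1-3\delta)c^\bullet$. We have obtained four \emph{types} $t\in\{+,-,\circ,\bullet\}$ with
\begin{equation}\label{eq.types}
c^t\in e\cR^\times,\qquad c^t(\infty)=1,\qquad e=\sum_t\delta_tc^t,\qquad\delta_t>0.
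\end{equation}
The diagonal entries of $C$ will be copies of the $c^t$, together with $c_x$.

\subsection{The blocks}
Let $\Upsilon=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For a symmetric $2\times2$ matrix function $G$, put
\[ D=(\Upsilon-\theta G)^{-1},\qquad F(G)=-\det(\Upsilon-\theta G)=1-2\theta G_{12}-\theta^2\det G. \]
Then $\zeta D=-\operatorname{adj}(\zeta\Upsilon-G)/F(G)$. We use two kinds of such matrices, which we call \emph{blocks}.

A \emph{cubic block} has the form
\[ G=\begin{pmatrix}1&u\\u&u^2+e\end{pmatrix},\qquad u\in\cR, \]
so that $F(G)=1-2\theta u-\theta^2e$. Every $F\in\cR^\times$ with $F(\infty)=1$ arises from a cubic block: take $u=\frac12\zeta(1-F-\theta^2e)$. For this block, the entries of $\zeta D$ lie in $\cR+\R\xi$.

The \emph{quartic block} is
\[ G=vv^T+\varepsilon e\,1,\qquad v=\Big(\frac{\xi}{1+\xi^2},\ \frac{\xi^2}{2(1+\xi^2)^2}\Big). \]
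Write $\varpi=\xi^2/(1+\xi^2)$. For this block, $F(G)$ equals
\[ F_0=\varpi\,\frac{2+\xi^2}{1+\xi^2}-\varepsilon\theta^2e\,(|v|^2+\varepsilon e). \]
We have $\theta^2e\in\cR$ and $e\in\varpi^3\cR^\times$, and the entries of $vv^T$ lie in $\varpi\cR$. So we can fix $\varepsilon>0$ for which $F_0\in\varpi\cR^\times$. Also $F_0(\infty)=1$. Since $\zeta=\xi\varpi$, the entries of $\zeta D$ again lie in $\cR+\R\xi$. The zero of $F_0$ at $\xi=0$, where $\theta=\infty$, is what allows degree four to escape the argument of Section \ref{sec.rigid}.

By hypothesis $\Theta\in e^{1-\nu}\cR^\times$. Hence each $c^t/(\Theta F_0^{3\nu})$ is a unit with value $1$ at $\infty$. Take cubic blocks for these four functions and for $c_x$. With the quartic block, we now have six blocks.

Choose a real multiple $q$ of $q_0$, with no zeros in $\Omega$, such that $V_2(q)$ contains the following functions:
\begin{itemize}
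\item $\zeta$, $\ell$, $\zeta\ell$, $v_1$ and $v_2$;
\item $c$, $\zeta(c-1)$, $\zeta^2(c-1)$ and $\zeta^2(1-1/c)$, for $c=c^t$ and for $c=c_x$;
\item the entries of $G$ and of $\zeta D$, and $\Tr(\zeta DG)$, for each of the six blocks.
\end{itemize}
This is possible because these finitely many functions lie in $\cR+\R\xi$. From now on $V_k=V_k(q)$ and $m=\deg q$.

Let $n\ge18m$ be any integer. We assign types to the indices $1,\dots,n$. The first $m$ have type $+$ and the next $m$ have type $-$; these $2m$ indices are called \emph{active}. The others are called \emph{passive}, and we require at least $4m$ passive indices of each type. Put $c_j=c^t$ when $j$ has type $t$. There is one more index $x=n+1$, which carries $c_x$.

Next we form a list $(G_k)$ of blocks. For each $j\le n$, it contains the cubic block of $c_j/(\Theta F_0^{3\nu})$ and $3\nu$ copies of the quartic block. It also contains the cubic block of $c_x$. Thus
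\begin{equation}\label{eq.prod}
\prod_{j=1}^{n+1}c_j=\Theta^n\prod_kF(G_k).
\end{equation}
Define
\begin{align*}
\Phi_0(\xi,\xi')&=n\zeta\ell+\sum_{j=1}^{n+1}\zeta^2(1-1/c_j)\Delta c_j-\sum_k\Tr(\zeta D_kG_k'),\\
H_0&=-n\ell+2\zeta\sum_{j=1}^{n+1}(c_j-1)+\sum_k\Tr(D_kG_k).
\end{align*}
Then $\Phi_0\in V_2\otimes V_2$. Also $H_0\in V_1$, since it is bounded at $\infty$ and $\Tr(DG)=\Tr(\zeta D\Upsilon)-2\zeta$.

\begin{lm}\label{lm.diag}
There is a symmetric $E\in V_1\otimes V_1$, vanishing on the diagonal, such that
\[ \Phi_0(\xi,\xi')-\Phi_0(\xi',\xi)=\zeta H_0'-\zeta'H_0+\tfrac12(\xi-\xi')E. \]
\end{lm}

\begin{proof}
The formula defines a symmetric $E\in V_1\otimes V_1$. It vanishes on the diagonal if $\partial_{\xi'}-\partial_\xi$ annihilates $\Phi_0-\zeta H_0'$ there. Apply this operator to the three kinds of terms in $\Phi_0$, with their signs, and set $\xi'=\xi$. Written as differentials, the results are
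\begin{gather*}
n\zeta^2\,d\big[-\theta\ell+2\log\Theta\big],\qquad 2\zeta^2\,d\big[c_j-\log c_j\big],\\
\zeta^2\,d\big[\theta\Tr(D_kG_k)+2\log F(G_k)\big].
\end{gather*}
For the last one we used $\Tr(D\,d(\theta G))=-d\log F(G)$. The logarithms cancel by \eqref{eq.prod}, and the sum is $\zeta^2d(\theta H_0)=\zeta\,dH_0-H_0\,d\zeta$. This is also the result for $\zeta H_0'$.
\end{proof}

\subsection{The means}
The next lemma removes the remaining asymmetry $E$.

\begin{lm}\label{lm.means}
For all large $\rho$ there are bases $b^+$ and $b^-$ of $V_0$, viewed as $\R^m$-valued functions, such that $|b^+|^2+|b^-|^2=\rho\psi$ and
\begin{equation}\label{eq.means}
\sum_\pm(\xi+\xi'\mp2\gamma)\,|\Delta b^\pm|^2=\rho E^0+E.
\end{equation}
The coordinates of any fixed element of $V_0$ in the basis $b^+$ are $O(\rho^{-1/2})$.
\end{lm}

\begin{proof}
We first find a symmetric $B\in V_0\otimes V_0$ such that
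\begin{equation}\label{eq.B}
B(\xi,\xi)=\psi,\qquad 2\gamma B\pm(\cL B+\tfrac12\Pi E^0)\ \text{ are positive definite.}
\end{equation}
The complexification of $V_0$ is the direct sum of two conjugate $S$-invariant subspaces, consisting of the functions with all poles in the upper, respectively the lower, half-plane. The eigenvalues of $S$ have real parts in $(-\gamma,\gamma)$. As in Lyapunov's stability theorem, choose a basis $(g_k)$ of the first subspace in which the matrix of $S$ is triangular, with off-diagonal entries so small that $\|S+S^*\|<2\gamma$. Take real and imaginary parts for real $\xi$, and put
\[ B^1=\sum_k(\re g_k\otimes\re g_k+\im g_k\otimes\im g_k). \]
Then $2\gamma B^1\pm\cL B^1$ are positive definite.

The functions $g_k$ and $\bar g_k$ have no common poles. So $B^1(\xi,\xi)=\sum_kg_k\bar g_k=P/q$ with $\deg P\le m-2$. Write this as $Pq_0/(qq_0)$, where $\deg(Pq_0)\le(m-1)+9$. Splitting each monomial of $Pq_0$ into two factors, we find a symmetric
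\[ B^2\in V_0\otimes V_0(q_0)+V_0(q_0)\otimes V_0\qquad\text{with}\quad B^2(\xi,\xi)=B^1(\xi,\xi). \]

Let $N$ be the annihilator of $V_0(q_0)$ in the dual of $V_0$. By (b), the forms $2\gamma B^0\pm(\cL B^0+\frac12\Pi E^0)$ are positive semidefinite with kernel $N$. The forms $B^2$ and $\cL B^2$ vanish on $N$, so $(2\gamma\pm\cL)(B^1-B^2)$ are positive definite on $N$. Hence $B=B^0+\varepsilon_1(B^1-B^2)$ satisfies \eqref{eq.B} for small $\varepsilon_1>0$.

For symmetric $A\in V_0\otimes V_0$, write $\cN A=A(\xi,\xi)+A(\xi',\xi')-2A(\xi,\xi')$. A symmetric $R\in V_1\otimes V_1$ which vanishes on the diagonal equals $\cN(-\frac12\Pi R)$. Indeed, the difference has the form $f+f'$ and vanishes on the diagonal. We apply this to
\[ R=\rho(\xi+\xi')\cN B-\rho E^0-E. \]
This function is symmetric, vanishes on the diagonal, and lies in $V_2\otimes V_2$. It is bounded as $\xi\to\infty$, because the two terms $\rho\xi\psi'$ cancel. So it lies in $V_1\otimes V_1$, and
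\[ R=2\gamma\,\cN\widetilde B,\qquad\text{where}\quad 2\gamma\widetilde B=\rho(\cL B+\tfrac12\Pi E^0)+\tfrac12\Pi E. \]

Put $B^\pm=\frac12(\rho B\pm\widetilde B)$. By \eqref{eq.B}, $B^\pm/\rho$ converge to positive definite limits as $\rho\to\infty$. For large $\rho$ we can therefore write $B^\pm=\sum_jb^\pm_j\otimes b_j^\pm$ for bases $b^\pm$, and the last assertion follows. Since $B^++B^-=\rho B$, we have $|b^+|^2+|b^-|^2=\rho\psi$. Since $|\Delta b^\pm|^2=\cN B^\pm$, the left side of \eqref{eq.means} equals $\rho(\xi+\xi')\cN B-R=\rho E^0+E$.
\end{proof}

Define $b=(b^+,b^-,0,\dots,0)$, with $n$ entries, and
\[ \Gamma=\hat b\hat b^T+\diag(0,c_1,\dots,c_n). \]
For large $\rho$, each block can be written as
\begin{equation}\label{eq.W}
G_k=W_k^T\Gamma W_k
\end{equation}
with a constant real $(n+1)\times2$ matrix $W_k$, as follows.

For a cubic block, the columns are $(1,0)$ and $(u(\infty),w)$ with $w\in\R^n$. Choose the active coordinates of $w$, of size $O(\rho^{-1/2})$, so that $w\cdot b=u-u(\infty)$. Then choose its passive coordinates so that its part of type $t$ has squared norm $\delta_t$, for each $t$. By \eqref{eq.types}, $\sum_jw_j^2c_j=e$, which gives \eqref{eq.W}.

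For the quartic block, the columns are $(0,w_1)$ and $(0,w_2)$. They are chosen in the same way, so that $w_i\cdot b=v_i$ and their parts of type $t$ have Gram matrix $\varepsilon\delta_t1$.

We fix such a $\rho$ and set $P_k=W_k\Upsilon W_k^T$. Then
\begin{equation}\label{eq.P}
(1-\theta P_k\Gamma)^{-1}P_k=W_kD_kW_k^T.
\end{equation}
A cubic block contributes a term of degree $3$ to \eqref{eq.X}, and the quartic block contributes a term of degree $4$.

\subsection{The cubic part}
We take $d=n+1$, and write $x$ also for the variable $y_{n+1}$. For each active $j$ and each type $t$, pick two passive indices $k(j,t)$ and $l(j,t)$ of type $t$, using no index twice. Put
\[ p=-Kx+\sum_{j=1}^n\alpha_j\,(xy_j^2+y_j^2x-y_jxy_j)+\sum_{j\text{ active}}\ \sum_t\beta_{jt}\big[y_j,[y_{k(j,t)},y_{l(j,t)}]\big]. \]
This polynomial is selfadjoint. The constants $\alpha_j>0$, $\beta_{jt}\in\R$ and $K>0$ will be chosen below.

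We read the following from the coefficients. First, $T^x=\diag(2\alpha_1,\dots,2\alpha_n,0)$. Next, $T^j=0$ for active $j$, and $T^j$ has zero diagonal for passive $j$. Finally, each $p^k$ has at most one nonzero entry in every row and column. Hence, for $C=\diag(c_1,\dots,c_n,c_x)$,
\[ \eta(C)=\diag(Jc). \]
Here $c=(c_1,\dots,c_n,c_x)$, and $J$ is the symmetric matrix whose nonzero entries are, up to symmetry,
\[ J_{jj}=J_{jx}=\alpha_j^2\quad(j\le n),\qquad J_{j,k(j,t)}=J_{j,l(j,t)}=\beta_{jt}^2. \]
Let
\[ U=\sum_{j=1}^n\alpha_j(b_j^2+2c_j). \]

\begin{lm}\label{lm.alpha}
The $\alpha_j>0$ and $\beta_{jt}$ can be chosen so that $U\in V_1$, $(Jc)_x=e$, and $\alpha_jU+(Jc)_j-e$ is constant for every active $j$.
\end{lm}

\begin{proof}
Give all active $\alpha_j$ the same small value $\alpha$. Choose the passive ones so that the $\alpha_j^2$ of type $t$ sum to $\delta_t$. Then $(Jc)_x=e$ by \eqref{eq.types}, and $U=\alpha\rho\psi+2\sum_j\alpha_jc_j\in V_1$. For active $j$,
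\[ \alpha_jU+(Jc)_j=\Big[\alpha^2\rho\psi+2\alpha\sum_{k\le n}\alpha_kc_k+\alpha^2(c_j+c_x)\Big]+2\sum_t\beta_{jt}^2c^t. \]
Since $\psi=1-c^\circ$ and $c_x=2-c^\circ$, the bracket is a constant plus $\sum_ta_{jt}c^t$, where $a_{jt}=O(\alpha)$. For small $\alpha$ we can take $2\beta_{jt}^2=\delta_t-a_{jt}$.
\end{proof}

\subsection{The matrices $A_r$}
We first write down the value of $\zeta\Psi$ that the equations require when $K=0$. Define a real symmetric matrix function $M$, indexed by $0,\dots,n$, by its quadratic form at $\hat w=(1,w)$, $w\in\R^n$:
\begin{equation}\label{eq.M}
\begin{split}
\hat w^TM\hat w={}&n\zeta\ell-U^2-c\cdot Jc+\sum_{j=1}^n(\zeta^2-2\alpha_jU)\,b_j(w_j-b_j)\\
&+\sum_{j=1}^nM_{jj}\big((w_j-b_j)^2-c_j\big),
\end{split}
\end{equation}
where
\[ M_{jj}=\zeta^2(1-1/c_j)-2\alpha_jU-(Jc)_j. \]
In view of \eqref{eq.P}, the part of $M$ that the $A_r$ must supply is
\[ Y=M-\zeta\sum_kW_kD_kW_k^T. \]

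\begin{lm}\label{lm.sym}
The limit $A_0=\lim_{\xi\to\infty}\theta Y$ exists. All entries of $Y-\zeta A_0$, except possibly the $(0,0)$ entry, lie in $V_1$. The function $\Tr((Y-\zeta A_0)\Gamma')$ is symmetric in $\xi$ and $\xi'$.
\end{lm}

\begin{proof}
Put $\chi_j=2\zeta^2/c_j-\zeta^2+2\alpha_jU+2(Jc)_j$. By Lemma \ref{lm.alpha} and the definition of $c^\pm$,
\[ \chi_j=\xi^2\mp2\gamma\xi+\text{constant}\qquad\text{for active $j$ of type $\pm$.} \]
From \eqref{eq.M} we find $M_{jj}\in V_2$, $2M_{0j}=\chi_jb_j\in V_2$, and $M_{00}=O(\xi)$ at infinity. The other entries of $M$ vanish. This proves the first two assertions.

The number $\Tr(M\Gamma')$ is the expectation of \eqref{eq.M} when $w$ has means $b_j'$ and variances $c_j'$. So
\begin{align*}
\Tr(M\Gamma')={}&n\zeta\ell-U^2-c\cdot Jc+\sum_{j\le n}(\zeta^2-2\alpha_jU)b_j\Delta b_j\\
&+\sum_{j\le n}M_{jj}\big((\Delta b_j)^2+\Delta c_j\big).
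\end{align*}
We simplify this using three identities:
\begin{gather*}
\Delta U=\sum_{j\le n}\alpha_j\big(2b_j\Delta b_j+(\Delta b_j)^2+2\Delta c_j\big),\\
2b\cdot\Delta b=\rho\Delta\psi-|\Delta b|^2,\qquad (Jc)_x=\zeta^2(1-1/c_x).
\end{gather*}
The last one comes from \eqref{eq.cx} and Lemma \ref{lm.alpha}. Together with \eqref{eq.W}, they give
\[ \Tr(Y\Gamma')=\Phi_0-UU'-c'\cdot Jc+\tfrac12\rho\zeta^2\Delta\psi-\tfrac12\sum_{j\le n}\chi_j(\Delta b_j)^2. \]
Subtract the same expression with $\xi$ and $\xi'$ exchanged. By Lemmas \ref{lm.diag} and \ref{lm.means}, the terms containing $E$ cancel, and we obtain
\begin{align*}
\Tr(Y\Gamma')-\Tr(Y'\Gamma)&=\zeta H_0'-\zeta'H_0+\tfrac12\rho\big[(\zeta^2+\zeta'^2)\Delta\psi-(\xi-\xi')E^0\big]\\
&=\zeta H'-\zeta'H,
\end{align*}
where $H=H_0+\rho\zeta\psi$.

Both $H$ and $\Gamma$ are bounded at infinity. Multiplying by $\theta$ and letting $\xi\to\infty$, we get $H'=\Tr(A_0\Gamma')$. Substituting this in the last display gives the symmetry.
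\end{proof}

\begin{lm}\label{lm.form}
There is a symmetric bilinear form $Q_0$ on real symmetric matrices indexed by $0,\dots,n$ such that, for every such matrix $B$,
\[ \Tr((Y-\zeta A_0)B)=\Tr\underline\Gamma\,\Tr\underline B+Q_0(\Gamma,B), \]
and such that each monomial of $Q_0(B,B)$ contains an entry from row $0$ of $B$.
\end{lm}

\begin{proof}
Write
\[ \Tr((Y-\zeta A_0)B)-\Tr\underline\Gamma\,\Tr\underline B=\sum_{i\le j}f_{ij}(\xi)B_{ij}. \]
We have $\Tr\underline\Gamma=\rho\psi+\sum_{j\le n}c_j\in V_1$. So Lemma \ref{lm.sym} shows that $f_{ij}\in V_1$ for $(i,j)\ne(0,0)$, and that the expression is symmetric in $\xi,\xi'$ when $B=\Gamma'$.

The entries $\Gamma_{00},\dots,\Gamma_{0m}$ are $1,b^+_1,\dots,b^+_m$, and they form a basis of $V_1$. For $(i,j)\neq(0,0)$ we can thus write $f_{ij}=L_{ij}(\Gamma)$, where $L_{ij}(B)$ is a linear combination of $B_{00},\dots,B_{0m}$. Put
\[ Q_1(A,B)=\sum_{i\le j,\ (i,j)\ne(0,0)}\big[L_{ij}(A)B_{ij}+A_{ij}L_{ij}(B)\big]. \]
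Then
\[ \sum_{i\le j} f_{ij}B_{ij}-Q_1(\Gamma,B)=\sum_{j=0}^m\tilde f_j(\xi)B_{0j} \]
for some functions $\tilde f_j$, and $\sum_j\tilde f_j\Gamma'_{0j}$ is symmetric. The functions $\Gamma_{0j}$, $j\le m$, are linearly independent. Hence $\tilde f_j=\sum_{i=0}^ma_{ij}\Gamma_{0i}$ for a symmetric matrix $(a_{ij})$. Take $Q_0(A,B)=Q_1(A,B)+\sum a_{ij}A_{0i}B_{0j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.real}]
Nothing chosen so far depends on $K$. Let $Q$ be the symmetric bilinear form with
\[ Q(B,B)=(\Tr\underline B)^2+Q_0(B,B)+K\Big[B_{00}^2+\sum_{j=1}^n\alpha_j\big(4B_{00}B_{jj}-2B_{0j}^2\big)\Big]. \]
We write $Q(B,B)=\sum\Lambda_{ij,kl}B_{ik}B_{jl}$, where $\Lambda$ is a real symmetric matrix indexed by ordered pairs. It is the sum of three contributions.
\begin{itemize}
\item The first term gives the identity on the pairs which do not contain $0$.
\item By Lemma \ref{lm.form}, the second term can be represented by entries for which at least one of the two pairs contains $0$.
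\item The third term gives $K$ on the pair $00$, and $K\alpha_j\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ on the pairs $0j$ and $j0$. This is $K$ times a positive definite matrix on the pairs which contain $0$.
\end{itemize}
Taking a Schur complement, we see that $\Lambda$ is positive definite for large $K$. Fix such a $K$. Factoring $\Lambda$ gives finitely many real matrices $N_i$ with $Q(B,B)=\sum_i\Tr(N_iBN_i^TB)$.

Let $(A_r)_{r\ge1}$ be the list of the Hermitian matrices $\frac12(N_i+N_i^T)$ and $\frac1{2\sqrt{-1}}(N_i-N_i^T)$. Then
\[ \sum_{r\ge1}A_r\Gamma A_r=\tfrac12\sum_i(N_i\Gamma N_i^T+N_i^T\Gamma N_i). \]
This is the real symmetric matrix whose trace pairing with $B$ is $Q(\Gamma,B)$. By \eqref{eq.P} and Lemma \ref{lm.form}, the matrix \eqref{eq.Psi} is therefore
\[ \Psi=\theta(M+K\widetilde M),\qquad\text{where}\quad \hat w^T\widetilde M\hat w=1+2\sum_{j=1}^n\alpha_j(w_j^2-b_jw_j+b_j^2+c_j). \]

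Extend all $A_r$ and $P_k$ by a zero row and column for the index $x$, and let $X$ be the polynomial \eqref{eq.X}. We claim that
\[ (b_1,\dots,b_n,b_x)\ \text{ with }\ b_x=\theta(U-K),\qquad C=\diag(c_1,\dots,c_n,c_x), \]
solve \eqref{eq.b} and \eqref{eq.C}. At scalar points, $p(b)=b_x(-K+\sum_j\alpha_jb_j^2)$. At our point, $T(b)=b_xT^x$, and $\Tr(T^jC)=0$ for $j\le n$.

For the index $x$, equation \eqref{eq.b} is the definition of $b_x$. For $j\le n$, the term $2(\Psi\hat b)_j$ is the derivative of $\hat w^T\Psi\hat w$ in $w_j$ at $w=b$. So \eqref{eq.b}, multiplied by $\zeta^2$, reads
\[ \zeta^2b_j=2\alpha_j(U-K)b_j+(\zeta^2-2\alpha_jU)b_j+2K\alpha_jb_j, \]
which is true.

Both sides of \eqref{eq.C} are diagonal. For the index $x$ it says $\zeta^2(1-1/c_x)=(Jc)_x$, which holds by \eqref{eq.cx} and Lemma \ref{lm.alpha}. For $j\le n$ it says
\[ \zeta^2(1-1/c_j)=M_{jj}+2K\alpha_j+2\alpha_j(U-K)+(Jc)_j, \]
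which is the definition of $M_{jj}$. This proves the claim.

Near $\xi=\infty$, all these functions are power series in $\theta$. So they form the unique solution in Lemma \ref{lm.key}. We have $p(b)+\Tr(T(b)C)=\theta(U-K)^2$ and $\Tr(\widetilde M\Gamma)=1+2U$. Hence \eqref{eq.R} gives
\begin{align*}
\zeta R_X&=(U-K)^2+c\cdot Jc+\big(n\zeta\ell-U^2-c\cdot Jc\big)+K(1+2U)\\
&=K^2+K+n\zeta\ell.
\end{align*}
This is the required formula, with $\sigma^2=K^2+K$.

The monomial $xy_1^2$ occurs in $X$ with coefficient $\alpha_1>0$. Terms of degree $4$ occur exactly when the list of blocks contains the quartic block, that is, when $\nu\ge1$.
\end{proof}

\section{Proofs for quartic polynomials and Wigner chaos}\label{sec.end}

\begin{proof}[Proof of Theorem \ref{thm.poly}(2)]
Apply Theorem \ref{thm.real} with $\Theta=1$, so that $\nu=1$. We get a polynomial $X$ of degree $4$ with $R_X(\theta)=\sigma^2\theta$. Then $X/\sigma$ is standard semicircular.
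\end{proof}

In degree three, a polynomial cannot cancel the logarithmic term in Theorem \ref{thm.real}. It can, however, move the singularities of that term away from the origin, and infinitely many such steps remove them.

\begin{proof}[Proof of Theorem \ref{thm.chaos}]
Write $L_X(\theta)=\int_0^\theta R_X$. This function is additive over free summands, and $L_{aX}(\theta)=L_X(a\theta)$. By Theorem \ref{thm.real} with $\nu=0$, there are an integer $n$ and cubic polynomials $X_0$ and $Y$ with
\begin{align*}
L_{X_0}(\theta)&=\tfrac12\sigma_0^2\theta^2-n\log(1+\theta^2),\\
L_Y(\theta)&=\tfrac12\sigma_1^2\theta^2+n\log(1+\theta^2)-2n\log(1+\theta^2/4).
\end{align*}
Both are centered. Realize $X_0$ and copies $Y_{k,i}$ of $Y$ over mutually orthogonal finite-dimensional real subspaces of $L^2(\R_+)$, so that they are free. Put
\[ X_N=X_0+\sum_{k=0}^{N-1}2^{-k}\sum_{i=1}^{2^k}Y_{k,i}. \]
The logarithms telescope:
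\[ L_{X_N}(\theta)=\tfrac12\Big(\sigma_0^2+\sigma_1^2\sum_{k=0}^{N-1}2^{-k}\Big)\theta^2-n\,2^N\log(1+4^{-N}\theta^2). \]
Every Taylor coefficient of the last term tends to $0$ as $N\to\infty$.

The increments $X_{k+1}-X_k$ are orthogonal and have squared $L^2$ norm $2^{-k}\|Y\|_2^2$. So $X_N$ converges in $L^2$ to a selfadjoint $X=I(f_1)+I(f_2)+I(f_3)$. By \eqref{eq.haag} it also converges in operator norm, so all free cumulants converge. Therefore $R_X(\theta)=(\sigma_0^2+2\sigma_1^2)\theta$.

The kernel $f_3$ is an orthogonal sum which includes the nonzero third kernel of $X_0$. Hence $f_3\ne0$, and it remains to normalize $X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (1), let $N\ge1$ and apply Theorem \ref{thm.real} to
\[ \Theta=\frac{1+\theta^{2N}}{1+\theta^{2N}+\theta^{2N+2}}. \]
Here $\nu=0$ and $\log\Theta=-\theta^{2N+2}+O(\theta^{2N+3})$. The resulting cubic polynomial is centered, has $\kappa_j=0$ for $3\le j\le2N+1$, and has $\kappa_{2N+2}<0$. After normalization, its first $2N+1$ moments are those of the standard semicircle law, but it is not semicircular.

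For (2), apply Theorem \ref{thm.real} with the same $n$ to $\Theta=(1+\theta^2)^{-1}$ and to $\Theta=1+\theta^2$, using disjoint sets of variables. Neither $R$-transform is linear, but their sum is.
\end{proof}

\end{document}
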